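# Static Regret Determines Dynamic Regret for Curved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret against comparator sequences of path variation at most $V$, for an arbitrary normed class of predictors. We show that the minimax dynamic regret can be read off from the minimax *static* regret $R(m)$ at shorter horizons $m$. Under squared error it equals
$$R(T)+T^{1/3}V^{2/3}\max_{m\le T/(1\vee V)}\frac{R(m)}{m^{1/3}}$$
up to a factor $O(\log T)$, and up to a constant whenever $R$ grows polynomially slower or faster than $m^{1/3}$. The logarithm cannot be removed in general. The same law holds for proper online exp-concave optimization on the unit ball of any norm. The proof turns any static learner into a prior by training it on its own predictions.

For online kernel regression this gives the minimax dynamic regret of every bounded kernel. Drift costs $\Theta(T^{1/3}V^{2/3})$, as it does for a single real parameter, for the Gaussian kernel and for Sobolev spaces whose smoothness exceeds the dimension. We also give a polynomial-time algorithm that is optimal within $O(\log^2T)$ for every kernel.

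## 1 Introduction

In online learning, a learner makes a prediction in each of $T$ rounds, after which an adversary reveals a convex loss. *Static regret* compares the learner with the best fixed member of a class $\mathcal F$. When the environment drifts, a more useful measure is *dynamic regret* (Zinkevich, 2003), which compares the learner with a sequence $f_1,\dots,f_T\in\mathcal F$. The difficulty of a sequence is measured by its path variation
$$V_T=\sum_{t=2}^T\|f_t-f_{t-1}\|.$$

Static regret is understood for many classes, so one would like to derive dynamic guarantees from static ones. Baby, Hasson and Wang (2021) did this with strongly adaptive algorithms, which control static regret on every interval. They obtained $\tilde O(\sqrt{dTV_T}\vee d)$ for exp-concave losses in $\mathbb R^d$ and a $\tilde O(\sqrt{TV_T}\vee1)$ bound for the Gaussian kernel. They also asked for lower bounds valid for all $V_T$.

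The Euclidean case has since been settled up to logarithms. For $T\gtrsim d^2$ its rate is $d+\min\{d^{1/3}T^{1/3}V_T^{2/3},\sqrt{TV_T},T\}$ (Li et al., 2026). For general norms, kernels and nonparametric classes, we know of no such characterization.

We answer the general question. Let $\mathcal F$ be the unit ball of a normed space of bounded functions. Let $R(m)$ be its minimax static regret over $m$ rounds, and let $D(T,V)$ be its minimax dynamic regret when $V_T\le V$. We prove that, for absolute constants $c,C>0$,
$$c\Big(R(T)+T^{1/3}V^{2/3}\max_m\frac{R(m)}{m^{1/3}}\Big)\le D(T,V)\le C\Big(R(T)+T^{1/3}V^{2/3}\sum_m\frac{R(m)}{m^{1/3}}\Big),\tag{1}$$
where $m$ ranges over the powers of two up to $T/(1\vee V)$. No entropy, spectral or smoothness condition is needed. The following consequences hold without logarithmic factors.

| Problem | Order of $D(T,V)$ |
|---|---|
| $R(m)=O(m^\theta)$, $\theta<1/3$ (Gaussian kernel; Sobolev, $s>d$) | $R(T)+T^{1/3}V^{2/3}$ |
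| $R(m)\asymp m^\theta$, $\theta>1/3$ (Sobolev, $d/2<s<d$) | $T^\theta(1\vee V)^{1-\theta}$ |
| Exp-concave losses on the $\ell_p$ ball, $p\ge2$, $T/(1\vee V)\ge d^{1+2/p}$ | $R(T)+d^{\frac23(1-\frac1p)}T^{1/3}V^{2/3}$ |

Our contributions are the following.

- We prove (1) for squared error, using one learner that does not know $V$ (Theorem 4). The sum in (1) cannot be replaced by the maximum (Proposition 12).
- We show that proper exp-concave optimization and improper linear regression have the same minimax regret up to constants, in every norm (Theorem 13). Hence (1) holds there too. A second law covers variation measured in any seminorm (Theorem 16).
- We express the law for kernels through log-determinants, and attain it in polynomial time up to $O(\log^2T)$ (Theorem 18).

Section 2 reviews earlier work and Section 3 collects standard tools. Section 4 proves (1), Section 5 gives the extensions, and Section 6 treats kernels. Proofs not given in the main text are in the Appendix.

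## 2 Related Work

For convex Lipschitz losses, the optimal Euclidean dynamic regret is $\sqrt{T(1+V_T)}$ (Zhang, Lu and Zhou, 2018). For curved losses, the rate $T^{1/3}V_T^{2/3}$ is due to Baby and Wang (2019, 2021, 2022). Later work improved its dependence on dimension and made the algorithms proper and efficient (Zhang, Zhao and Sugiyama, 2025; Zhang et al., 2026; Wang, Zhao and Zhou, 2026; Li et al., 2026). Wang, Zhao and Zhou also show that optimal interval regret alone does not imply optimal dynamic regret.

The closest reduction is that of Wang et al. (2026), which replaces the comparator by an unbiased random sequence with $K$ switches. Such a reduction pays the full static regret after each switch. If $R(m)=m^\theta$ and $V=1$, it leads to
$$\min_K\{K(T/K)^\theta+T/K^2\}\asymp T^{(1+\theta)/(3-\theta)}.$$
For every $0<\theta<1$, this exponent exceeds the optimal exponent $\theta\vee\frac13$ given by (1).

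Upper bounds on dynamic regret in an RKHS appear in Baby, Hasson and Wang (2021), Rokhlin (2025), and Rokhlin and Karapetyants (2026). Jacobsen et al. (2025) treat a comparator sequence as a single element of an RKHS over time. Our law instead involves only the static regret of the original class.

We borrow several ideas.

- Sequential and offset complexities are due to Rakhlin, Sridharan and Tewari (2015) and Rakhlin and Sridharan (2014).
- Gaillard and Gerchinovitz (2015) use exponential weights at a coarse scale and linearized chaining at finer scales.
- Lemma 6 resembles the fractional covers of Block, Dagan and Rakhlin (2021). Its sampling scheme resembles predictive resampling (Fong, Holmes and Walker, 2023).
- Adding the outputs of linear learners appears in Cutkosky (2019), and over dyadic time scales in Zhang, Cutkosky and Paschalidis (2023).
- Mourtada (2023) relates regret to covering numbers and local complexity for Gaussian log loss without covariates.

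The new step is to build the covers from an arbitrary static learner, losing only a constant factor.

## 3 Preliminaries

> For $t=1,\dots,T$:
> 1. The adversary reveals a covariate $x_t\in\mathcal X$.
> 2. The learner predicts $\hat y_t\in[-1,1]$.
> 3. The adversary reveals $y_t\in[-1,1]$, and the learner loses $(\hat y_t-y_t)^2$.
>
> *Figure 1: Online regression.*

**Assumption.** $\mathcal F$ is the unit ball of a normed space of real functions on $\mathcal X$, and $\sup_{f\in\mathcal F,\,x\in\mathcal X}|f(x)|=1$.

Learners are deterministic, since randomization does not help against convex losses. For a class $\mathcal G$, let $R(n,\mathcal G)$ be the minimax value of
$$\sup_{f\in\mathcal G}\sum_{t\le n}\big[(\hat y_t-y_t)^2-(f(x_t)-y_t)^2\big].$$
It is attained, by backward induction. Put $R(n)=R(n,\mathcal F)$. Define $D(T,V)$ in the same way, with the supremum over sequences in $\mathcal F$ that satisfy $V_T\le V$.

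The adversary may stop early at no cost, by labelling the remaining rounds with the comparator's values. The learner may restart. In a single round, the adversary can force a loss of 1 while a comparator loses almost nothing. Hence
$$1\le R(n)\le R(n+1),\qquad R(2n)\le2R(n).\tag{2}$$
Playing $K$ static games in succession gives
$$D(T,V)\ge K\,R(n,\delta\mathcal F)\quad\text{if }Kn\le T,\ \delta\le1,\ 2\delta(K-1)\le V.\tag{3}$$

We take $T\ge2$ to be a power of two, which by (2) affects only constants. Sums over $m$ or $K$ run over powers of two. We write $[v]_c$ for $v$ clipped to $[-c,c]$, and $\lesssim$ for inequality up to an absolute constant.

In the *linear game*, the learner sees $x_t$, outputs $v_t\in\mathbb R$, receives $g_t\in[-1,1]$ and loses $g_tv_t$. Let $\bar\ell_t(v)$ equal $(v-y_t)^2$ if $|v-y_t|\le2$, and $4|v-y_t|-4$ otherwise. This function is convex, differentiable and 4-Lipschitz, and
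$$([v]_1-y_t)^2\le\bar\ell_t(v)\le(v-y_t)^2.\tag{4}$$

A *pool* is a randomized forecaster whose coins take countably many values, with probabilities that may depend on the data seen so far. For a fixed data sequence, $P$ denotes the law of its coins and $p_t$ its forecasts. Averaging $p_t$ under $P$, with weights determined by earlier rounds, defines a deterministic learner.

The next proposition recalls exponential weights, Prod (Cesa-Bianchi, Mansour and Stoltz, 2007), and a betting rule for learning a magnitude (cf. Cutkosky and Orabona, 2018).

**Proposition 1.** In (a) and (b), a suitable weighted average of the pool satisfies the bound for every data sequence and every law $Q$ of the coins.

(a) If $|p_t|\le1$, then $\sum_t(\hat y_t-y_t)^2\le\mathbb E_Q\sum_t(p_t-y_t)^2+8\,\mathrm{KL}(Q\|P)$.

(b) If $|p_t|\le2$ and $0<\eta\le\frac14$, then $\sum_tg_tv_t\le\mathbb E_Q\sum_t(g_tp_t+\eta p_t^2)+\mathrm{KL}(Q\|P)/\eta$.

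(c) Let $\sum_ta_t^2\le H^2$, $c_1>0$ and $c_{t+1}=c_t(1-\frac{a_t}{2H})$. Then for all $c\ge0$,
$$\sum_t(c_t-c)a_t\le2H\big(c_1+c\log^+(c/c_1)\big).$$

Throughout, $\epsilon_t$ are independent uniform signs, and *predictable* means determined by $\epsilon_1,\dots,\epsilon_{t-1}$.

**Proposition 2** (Rakhlin, Sridharan and Tewari, 2015; Rakhlin and Sridharan, 2014).

(a) Let $\mathcal U$ be a set of function sequences bounded by $b$. The minimax regret against $\mathcal U$ in the linear game is
$$\mathrm{Rad}(\mathcal U)=\sup_x\mathbb E\sup_{u\in\mathcal U}\sum_t\epsilon_tu_t(x_t),$$
with $x_t$ predictable. It is attained with $|v_t|\le b$.

(b) With $z_t(f)=f(x_t)-\mu_t$ and the supremum over predictable $x_t\in\mathcal X$, $\mu_t\in[-1,1]$,
$$R(m)\le\sup_{x,\mu}\mathbb E\sup_{f\in\mathcal F}\sum_{t\le m}\big[4\epsilon_tz_t(f)-z_t(f)^2\big].$$

Both parts use a potential that we need again in Section 5. A *move* is a pair $(\varphi_{+1},\varphi_{-1})$ of bounded functions of the comparator. Given a set of allowed moves for each round, define
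$$\Psi_n(L)=\sup_uL(u),\qquad\Psi_{t-1}(L)=\sup_{\text{moves}}\mathbb E_\epsilon\Psi_t(L+\varphi_\epsilon).\tag{5}$$
Each $\Psi_t$ is convex and monotone, and $\Psi_t(L+c)=\Psi_t(L)+c$ for constants $c$. Moreover, $\Psi_0(0)$ is the supremum of $\mathbb E\sup_u\sum_t\varphi_{t,\epsilon_t}(u)$ over predictable moves.

**Proposition 3** (Zhdanov and Kalnishkan, 2010). Consider a kernel with feature vectors $\phi_t$ and Gram matrix $\mathbf K$, and let $a>0$. Let $\hat f_t$ be the ridge solution after $t$ rounds, and put $s_t=\langle\phi_t,(aI+\sum_{i<t}\phi_i\phi_i^\top)^{-1}\phi_t\rangle$. Then $\prod_t(1+s_t)=\det(\mathbf I+\mathbf K/a)$, and
$$\sum_{i\le t}(\hat f_t(x_i)-y_i)^2+a\|\hat f_t\|^2=\sum_{i\le t}\frac{(y_i-\hat f_{i-1}(x_i))^2}{1+s_i}.$$
Clipped ridge regression has regret at most $a\|f\|^2+4\log\det(\mathbf I+\mathbf K/a)$ against every $f$.

## 4 Dynamic regret for arbitrary function classes

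**Theorem 4.** There are absolute constants $c,C>0$ such that (1) holds for every $\mathcal F$ satisfying the Assumption and every $0\le V\le T$. A single learner attains the upper bound for all $V$ simultaneously.

Summing a geometric series gives a dichotomy.

**Corollary 5.** If $R(m)=O(m^\theta)$ with $\theta<1/3$, then $D(T,V)\asymp R(T)+T^{1/3}V^{2/3}$. If $R(m)\asymp m^\theta$ with $\theta>1/3$, then $D(T,V)\asymp T^\theta(1\vee V)^{1-\theta}$. The constants depend only on $\theta$ and those in the hypothesis.

### 4.1 The upper bound

A drifting comparator is a sum of small static comparators on dyadic intervals. Regret adds over such sums in the linear game, but that game has no fast rates. Under squared error, the errors of different summands can cancel, so curvature does not control each one separately.

We resolve this by extracting a prior from each static learner. A draw from the prior serves as a hint that makes the linear game easy. Curvature is then used once, to aggregate over all draws.

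Let $\mathcal G$ be any class bounded by $1/2$. For each $m$, let $\mathcal A_m$ be a learner with regret at most $\rho(m)$ against $\mathcal G$ over $m$ rounds.

> Split the $n$ rounds into $m$ consecutive strata of equal length. Start with an empty training list. In each stratum:
> 1. In round $t$, output the prediction $p_t$ that $\mathcal A_m$ would make at $x_t$ after the current list. Then receive a *tilt* $\beta_t\in[-\frac14,\frac14]$, which is zero unless stated otherwise.
> 2. When the stratum ends, draw one of its rounds $\tau$ uniformly. Draw $\tilde y\in\{\pm1\}$ with mean $[p_\tau]_{1/2}-\beta_\tau$, and append $(x_\tau,\tilde y)$ to the list.
>
> *Figure 2: The self-trained pool $\mathsf S_m$. It never trains on a true label.*

**Lemma 6.** Fix the covariates, the tilts and $f\in\mathcal G$. There is a law $Q$ of the coins of $\mathsf S_m$ such that, with $\Delta_t=p_t-f(x_t)$,
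$$\mathrm{KL}(Q\|P)\le\frac{3m}n\,\mathbb E_Q\sum_t\Delta_t^2,\qquad\frac mn\,\mathbb E_Q\sum_t(\Delta_t^2+2\beta_t\Delta_t)\le\rho(m).$$
For $m=n$, this also holds when $\mathcal G$ is a set of function sequences.

Chaining these pools gives a linear learner that uses hints. For powers of two $m_0\le n$, put
$$\Lambda(n,m_0)=\sum_{m_0\le m\le n}\sqrt{n/m}\;\rho(m).$$

**Lemma 7.** Suppose a hint $s_t\in[-1,1]$ arrives with each $x_t$. Some deterministic learner guarantees, for all covariates, hints and $g_t$, and all $f\in\mathcal G$,
$$\sum_{t\le n}g_t(v_t-f(x_t))\le42\Lambda(n,m_0)+\tfrac12\sqrt{m_0/n}\sum_{t\le n}(s_t-f(x_t))^2.$$

**Definition 8.** A *component* is a pool for the linear game whose coin probabilities depend only on the covariates. For given covariates, it has *cost* at most $c$ against a real sequence $(u_t)$ if some law $Q$ satisfies
$$4\,\mathbb E_Q\sup_g\sum_tg_t(v_t-u_t)+8\,\mathrm{KL}(Q\|P)\le c.$$
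A component assigned to an interval outputs zero outside it.

**Lemma 9.** Finitely many components can be combined into a regression learner with the following property. If component $j$ has cost at most $c_j$ against $u^j$, then the learner's regret against $\sum_ju^j$ is at most $\sum_jc_j$.

Our basic component is the learner of Lemma 7, with hints drawn from $\mathsf S_{m_0}$ and output multiplied by $\lambda>0$. By Lemma 6, the hint term has $Q$-expectation at most $\Lambda(n,m_0)$, and $\mathrm{KL}(Q\|P)\le3\rho(m_0)$. So its cost against any member of $\lambda\mathcal G$ is at most
$$172\,\lambda\,\Lambda(n,m_0)+24\,\rho(m_0).\tag{6}$$
A component can also *guess* an integer parameter $N\ge1$ by drawing it with probability $2^{-N}$. This adds at most $6N$ to its cost.

Taking $m_0=n$ and $\lambda=1$ already shows that minimax regret is subadditive. For any classes bounded by $1/2$, and however many there are,
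$$R(n,\mathcal G_1+\dots+\mathcal G_J)\le196\sum_jR(n,\mathcal G_j).$$

For the rest of this subsection, take $\mathcal G=\mathcal F/2$ and $\rho=R$. The last lemma handles the finest time scale.

**Lemma 10.** Some deterministic learner has linear regret $O(\Lambda(n,1))$ against every function sequence $r_1,\dots,r_n$ with $r_1=0$ and $\sum_t\|r_t-r_{t-1}\|\le1$.

**Proof of the upper bound in Theorem 4.** First suppose that $V$ is known and that $Z=(TV^2)^{1/3}\in\{1,2,4,\dots,T\}$. Note that $Z\ge1\vee V$. Put
$$\Sigma=\sum_{m\le T/(1\vee V)}R(m)\,m^{-1/3}\ \ge1.$$

*Decomposition.* Let $K_0$ be the largest power of two not exceeding $1\vee V$. For $K=K_0,2K_0,\dots,Z$, level $K$ splits the rounds into $K$ blocks of length $n_K=T/K$. Let $t(I)$ be the first round of block $I$.

At level $K_0$, set $w_I=f_{t(I)}$. At later levels, set $w_I=f_{t(I)}-f_{t(I^+)}$, where $I^+$ is the parent block. For $t$ in a block $I$ of level $Z$, set $r_t=f_t-f_{t(I)}$. Then
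$$f_t=\sum_{I\ni t}w_I+r_t.$$

Put $\delta_{K_0}=1$, and $\delta_K=V/K\le1$ for $K>K_0$. Below the top level, $w_I$ vanishes for a left child, and its norm is at most the variation within the parent for a right child. Thus every level satisfies
$$\sum_{I\text{ at level }K}\|w_I\|\le K\delta_K.\tag{7}$$
Let $m_K=n_K\delta_K^2$. It equals $n_K$ for $K=K_0$ and $(Z/K)^3$ otherwise, so it is a power of two in $[1,n_K]$.

*Block components.* On each block $I$ of level $K$, guess $N_I$ and run the basic component with $m_0=m_K$ and $\lambda=2N_I\delta_K$. The value $N_I=1+\lfloor\|w_I\|/\delta_K\rfloor$ ensures $w_I\in\lambda\mathcal G$. By (7), these values sum to at most $2K$ over the level. By (6) and $R\ge1$, level $K$ therefore costs $O(B_K)$, where
$$B_K=K\sum_{m_K\le m\le n_K}\sqrt{m_K/m}\;R(m).$$

*Residual components.* Let $V_I$ be the variation within a block $I$ of level $Z$. On this block, guess $N'_I=1+\lfloor V_IZ/V\rfloor$ and multiply the learner of Lemma 10 by $N'_IV/Z$. Since $\sum_IN'_I\le2Z$ and $V\sqrt{T/Z}=Z$, the total cost against $(r_t)$ is
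$$\lesssim Z+V\Lambda(T/Z,1)=Z+Z\sum_{m\le T/Z}R(m)\,m^{-1/2}\le2Z\Sigma.$$

*Summation.* For $K>K_0$, the term of $B_K$ indexed by $m$ is $Z^{3/2}K^{-1/2}m^{-1/2}R(m)$. It occurs only if $K\ge Zm^{-1/3}$ and $m\le T/(1\vee V)$. Summing the geometric series in $K$ for each $m$ gives
$$\sum_{K>K_0}B_K\le4Z\Sigma.$$

It remains to bound $B_{K_0}=K_0R(T/K_0)$. If $K_0=1$, this is $R(T)$. Otherwise, let $\bar m$ be the largest power of two not exceeding $T/V$. Then $T/K_0\le2\bar m$ and $K_0\le V\le Z\bar m^{-1/3}$, so $B_{K_0}\le2Z\Sigma$ by (2). Lemma 9 now gives regret $O(R(T)+Z\Sigma)$.

*Unknown $V$.* Aggregate the learners for all $Z$ by Proposition 1(a), with prior proportional to $1/Z$. This adds at most $8\log(2Z)\le8Z$. Compare with the smallest $Z\ge1\vee(TV^2)^{1/3}$. If $Z=1$, then $Z\Sigma\lesssim R(T)$. Otherwise $Z\le2(TV^2)^{1/3}$, and rounding $V$ upward only shortens the sum $\Sigma$. ∎

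### 4.2 The lower bound

Shrinking the class by a factor $\sqrt\nu$ can be offset by repeating each round $\nu$ times.

**Lemma 11.** If $\nu$ is a positive integer and $\delta\sqrt\nu\le\frac16$, then $R(\nu m,\delta\mathcal F)\ge\frac16\delta\sqrt\nu\,R(m)$.

**Proof of the lower bound in Theorem 4.** Clearly $D(T,V)\ge R(T)$. Fix $m\le T/(1\vee V)$ and put $\kappa=(TV^2/m)^{1/3}$. We must show $D(T,V)\gtrsim\kappa R(m)$. For $\kappa\le1$ this follows from (2), so assume $\kappa>1$.

Since $m\le T/V$, we have $\kappa\ge V$. Choose
$$K=\lfloor\kappa\rfloor,\qquad\nu=\lfloor\kappa^2/V^2\rfloor,\qquad\delta=\frac V{6\kappa}.$$
Then $K\nu m\le T$, $2\delta K\le V$ and $\frac1{6\sqrt2}\le\delta\sqrt\nu\le\frac16$. By (3) and Lemma 11,
$$D(T,V)\ge K\,R(\nu m,\delta\mathcal F)\ge\kappa R(m)/102.\qquad∎$$

The two sides of (1) differ by at most a factor $O(\log T)$. This factor does occur at the critical exponent.

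**Proposition 12.** Some class satisfying the Assumption has $R(m)=O(m^{1/3})$ and $D(T,1)=\Omega(T^{1/3}\log T)$.

**Remark.** The learner of Theorem 4 uses the static learners as black boxes. It averages over exponentially many simulated runs, so it is not efficient in general.

## 5 Extensions

### 5.1 Dynamic regret for exp-concave losses in any norm

Let $\mathcal D$ be the unit ball of a norm on $\mathbb R^d$. Let $\mathcal X$ be a symmetric convex body with $\max_{x\in\mathcal X,u\in\mathcal D}\langle x,u\rangle=1$, for example the dual unit ball.

In online convex optimization, the learner picks $v_t\in\mathcal D$ with no side information. The adversary then picks a differentiable loss $\ell_t$ such that $e^{-\alpha\ell_t}$ is concave and all gradients lie in $G\mathcal X$.

For a set $\mathcal U\subseteq\mathcal D^T$ of comparator sequences, let $R_{\rm oco}(\mathcal U)$ be the minimax regret in this game. Let $R_{\rm reg}(\mathcal U)$ be the minimax regret in Figure 1 against the predictors $x\mapsto\langle x,u_t\rangle$.

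**Theorem 13.** If $\frac12\mathcal U\subseteq\mathcal U$, then
$$\min\Big\{\frac G4,\frac1{8\alpha}\Big\}R_{\rm reg}(\mathcal U)\le R_{\rm oco}(\mathcal U)\le384\Big(G+\frac1\alpha\Big)R_{\rm reg}(\mathcal U).$$
Consequently (1) also holds with $R$ and $D$ defined through online exp-concave optimization on $\mathcal D$. The constants depend only on $G$ and $\alpha$.

Symmetrization in this game leaves a curvature term for only one of the two signs. The self-trained pool shows that this is enough.

**Lemma 14.** Let $\frac12\mathcal U\subseteq\mathcal U$ and $0<\zeta\le1$. For predictable $x_t\in\mathcal X$ and $\mu_t\in[-1,1]$, put $z_t=\langle x_t,u_t\rangle-\mu_t$. Then
$$\mathbb E\sup_{u\in\mathcal U}\sum_t\big[2\epsilon_tz_t-\zeta(1+\epsilon_t)z_t^2\big]\le\frac{48}\zeta R_{\rm reg}(\mathcal U).$$

**Proof of Theorem 13.** The losses $c(\langle x,v\rangle-y)^2$ with $c=\min\{G/4,1/(8\alpha)\}$ are admissible. This gives the first inequality.

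For the second, let $\alpha'=\min\{\alpha,1/(2G)\}$ and $\zeta=\alpha'G/4$. Given a loss $\ell$ and a point $v$, put $x=-\nabla\ell(v)/G$ and $z=\langle x,u_t-v\rangle\in[-2,2]$. Concavity of $e^{-\alpha'\ell}$, together with $\log(1+s)\le s-s^2/4$ on $(-1,1]$, gives
$$\ell(v)-\ell(u_t)\le\frac1{\alpha'}\log(1+\alpha'Gz)\le G(z-\zeta z^2).\tag{8}$$

Use the potential (5) whose moves are the summands in Lemma 14. Let $L_t(u)=G^{-1}\sum_{s\le t}(\ell_s(v_s)-\ell_s(u_s))$. We claim that some $v_t$ ensures $\Psi_t(L_t)\le\Psi_{t-1}(L_{t-1})$ for every $\ell_t$.

The left side is $\ell_t(v_t)/G$ plus a term that does not depend on $v_t$. It is therefore continuous and convex on the compact set $\mathcal D$. By the minimax theorem, it suffices to prove the claim in expectation when $\ell_t$ has a known, finitely supported law.

Let $v_t$ minimize the expected loss. First-order optimality gives $\mathbb Ez\le0$ for every $u$. Let $z'$ be an independent copy of $z$, and write $L=L_{t-1}$. By (8), monotonicity and convexity,
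$$\begin{aligned}\mathbb E\Psi_t(L_t)&\le\mathbb E\Psi_t(L+z-z'-\zeta z^2)\\&\le\tfrac12\mathbb E\Psi_t(L+2z-2\zeta z^2)+\tfrac12\mathbb E\Psi_t(L-2z')\\&=\mathbb E\,\mathbb E_\epsilon\Psi_t\big(L+2\epsilon z-\zeta(1+\epsilon)z^2\big)\le\Psi_{t-1}(L).\end{aligned}$$
The last step uses the move with $\mu=\langle x,v_t\rangle$. The regret is thus at most $G\Psi_0(0)$, and Lemma 14 finishes the proof. ∎

As before, exponential weights over $Z$ removes the need to know $V$.

**Corollary 15.** Let $\mathcal D$ be the unit $\ell_p$ ball with $2\le p\le\infty$, and let $\mathcal X$ be its dual ball. If $T/(1\vee V)\ge d^{1+2/p}$, then
$$D(T,V)\asymp R(T)+d^{\frac23(1-\frac1p)}\,T^{1/3}V^{2/3},$$
with constants depending only on $G$ and $\alpha$.

For $p=2$ this agrees with Li et al. (2026). The coefficient $d^{1/3}$ is the value of $R(m)/m^{1/3}$ at $m=d^2$, where static regret changes from square-root to logarithmic growth.

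### 5.2 Dynamic regret under other variationals

Drift need not be measured in the norm that defines the class. One may, for example, track smooth functions whose drift is small only in the supremum norm.

Let $|\cdot|_\circ$ be any seminorm on the span of $\mathcal F$, and let $\mathcal F_\delta=\{f\in\mathcal F:|f|_\circ\le\delta\}$. Let $D_\circ(T,V)$ be the minimax regret against sequences in $\mathcal F$ with $\sum_t|f_t-f_{t-1}|_\circ\le V$.

**Theorem 16.** For $V>0$, let
$$M=R(T)\vee\max_{K=2,4,\dots,T}K\,R\big(T/K,\ \mathcal F_{V/(2K)}\big).$$
Then $M\le D_\circ(T,V)\lesssim M\log^2T$.

Thus comparators with equally spaced jumps of a common scale are nearly the hardest, for every seminorm. By Theorem 13, the same holds for exp-concave optimization.

## 6 An optimal algorithm for online kernel regression

Let $\mathcal F$ be the unit ball of the RKHS of a kernel $k$ with $\sup_xk(x,x)=1$. Define
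$$\gamma_n(a)=\sup_{x_1,\dots,x_n}\log\det(\mathbf I+\mathbf K/a),\qquad\Gamma(n,\delta)=\inf_{a>0}\big\{a\delta^2+\gamma_n(a)\big\}.$$
The next lemma is a counterpart, for labels of constant size and a norm constraint, of the log-determinant lower bound of Baby, Hasson and Wang (2021).

**Lemma 17.** For $0<\delta\le1$, we have $\frac1{16}\Gamma(n,\delta)\le R(n,\delta\mathcal F)\le4\Gamma(n,\delta)$.

So (1) holds for every kernel with $\Gamma(m,1)$ in place of $R(m)$. We give two examples on $[0,1]^d$, with constants depending on the kernel.

**Gaussian kernel.** Here $\gamma_m(1)=O(\log^{d+1}m)$ (Srinivas et al., 2010). By Corollary 5,
$$D(T,V)\asymp R(T)+T^{1/3}V^{2/3},\qquad R(T)=O(\log^{d+1}T).$$

**Matérn kernels.** Here the RKHS is the Sobolev space $H^s$ with $s>d/2$. The sup-norm covering numbers of its unit ball satisfy $\log N(\varepsilon)=O(\varepsilon^{-d/s})$ (Birman and Solomjak, 1967). Gaillard and Gerchinovitz (2015) prove that every class satisfies
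$$R(m)\lesssim\inf_{\varepsilon>0}\Big\{1+\log N(\varepsilon)+\sqrt m\int_0^\varepsilon\sqrt{\log N(u)}\,du\Big\}.\tag{9}$$
Hence $R(m)=O(m^{d/(2s+d)})$.

This order is tight. The ball contains all combinations of $J$ disjoint bumps of height at most $cJ^{-s/d}$. By Lemma 11 for the class of constants, showing each centre about $J^{2s/d}$ times forces regret $\Omega(J)$. Corollary 5 therefore gives a phase transition at $s=d$:
$$D(T,V)\asymp\begin{cases}T^{\frac d{2s+d}}+T^{1/3}V^{2/3},&s>d,\\[2pt]T^{\frac d{2s+d}}\,(1\vee V)^{\frac{2s}{2s+d}},&d/2<s<d.\end{cases}$$

For kernels, the average over simulated runs can be replaced by a Cholesky factorization. We regard the numbers $\gamma_n(a)$, which depend only on the kernel, as known.

**Theorem 18.** There is a deterministic algorithm that uses $O(T^2\log T)$ operations per round and has regret $O(D(T,V)\log^2T)$ against every sequence in $\mathcal F$ with path variation $V\le T$. It does not need to know $V$.

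**Proof.** Run one copy of the algorithm below for each guess $U\in\{1/T,2/T,4/T,\dots,T\}$. Aggregate the copies by Proposition 1(a), at additive cost $O(\log T)$. We analyse the smallest guess $U\ge V$.

Use the decomposition of Section 4.1 with $U$ in place of $V$, continued to level $K=T$. There is then no residual, and (7) still holds. Write $\Gamma_K=\Gamma(n_K,\delta_K)$. Choose $a_K$ so that $\gamma_K:=\gamma_{n_K}(a_K)$ satisfies $a_K\delta_K^2+\gamma_K\le2\Gamma_K$.

*Preconditioning.* Let $\mathbf K_I$ be the $T\times T$ Gram matrix with the entries outside $I\times I$ set to zero. Put
$$\mathbf M=\sum_K\ \sum_{I\text{ at level }K}\mathbf K_I/a_K,\qquad(\mathbf I+\mathbf M)^{-1}=\mathbf L^\top\mathrm{diag}(1/\sigma_t)\,\mathbf L,$$
where $\mathbf L$ is unit lower triangular. Row $t$ of $\mathbf L$ and the pivot $\sigma_t\ge1$ depend only on $x_1,\dots,x_t$.

For a family $w=(w_I)$ of RKHS elements, define
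$$e_t(w)=y_t-\sum_{I\ni t}w_I(x_t),\qquad p_t(w)=y_t-(\mathbf Le(w))_t,\qquad F_t(w)=\frac{\bar\ell_t(p_t(w))}{\sigma_t}.$$
The map $p_t$ is affine and does not depend on $y_t$. The algorithm keeps an iterate $w^t$ and predicts $\hat y_t=[p_t(w^t)]_1$. By (4) and $1-1/\sigma\le\log\sigma$,
$$(\hat y_t-y_t)^2\le F_t(w^t)+4\log\sigma_t,\qquad\sum_tF_t(w)\le e(w)^\top(\mathbf I+\mathbf M)^{-1}e(w)\le\sum_te_t(w)^2.$$
Also $\sum_t\log\sigma_t=\log\det(\mathbf I+\mathbf M)\le\sum_KK\gamma_K$, because $\log\det(\mathbf I+\cdot)$ is subadditive on positive semidefinite matrices. It remains to control the regret on the convex functions $F_t$.

*Block updates.* The gradient of $p_t$ in $w_I$ is $b_{t,I}=\sum_{s\in I}\mathbf L_{ts}k(x_s,\cdot)$. For a block of level $K$,
$$\sum_t\frac{\|b_{t,I}\|^2}{\sigma_t}=\mathrm{tr}\big((\mathbf I+\mathbf M)^{-1}\mathbf K_I\big)\le\mathrm{tr}\big((\mathbf I+\mathbf K_I/a_K)^{-1}\mathbf K_I\big)\le a_K\gamma_K.$$
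So the gradients $\nabla_{t,I}=\nabla_{w_I}F_t(w^t)$ have total squared norm at most $H_K^2:=16a_K\gamma_K$.

Set $w_I^t=c_tu_t$, updated in all $T$ rounds. The direction $u_t$ follows projected gradient descent on the unit ball, started at zero with step $1/H_K$. Its linear regret is at most $H_K$. The magnitude $c_t$ follows Proposition 1(c), with inputs $\langle\nabla_{t,I},u_t\rangle$ and $c_1=\delta_K$. Since $\|w_I\|\le T\delta_K$,
$$\sum_t\langle\nabla_{t,I},w_I^t-w_I\rangle\le H_K\|w_I\|+2H_K(\delta_K+\|w_I\|\log T).$$
By (7) and $\delta_KH_K\le4\Gamma_K$, the total regret is $O(\log T)\sum_KK\Gamma_K$.

*Optimality.* If $U\le2V$, then Lemma 17 and (3) give
$$K\Gamma_K\le16K\,\Gamma(n_K,\delta_K/4)\le256\,D(T,V).$$
Otherwise $U=1/T$. Then $\Gamma_1\le16R(T)$, and the bound $\gamma_n(a)\le n/a$ gives $K\Gamma_K\le2U\sqrt T\le2$ for $K>1$. In both cases, each of the $O(\log T)$ levels has $K\Gamma_K\lesssim D(T,V)$.

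*Running time.* A new row of $\mathbf L$ costs $O(T^2)$ operations. Each $w_I^t$ lies in the span of $\{k(x_s,\cdot):s\in I\}$, so the updates cost $O(\sum_I|I|^2)=O(T^2)$ per round. There are $O(\log T)$ copies. ∎

## 7 Conclusion

For squared error and for Lipschitz exp-concave losses, the static regret curve of a normed class determines its dynamic regret up to one logarithm. The rate $T^{1/3}V^{2/3}$ holds for every class whose static regret grows polynomially slower than $T^{1/3}$. For classes with a larger static exponent, a constant amount of drift does not change the order of the regret.

Two questions remain. We do not know whether the general reduction can be made efficient given only an efficient static learner. We also do not know which property of a class fixes the power of the logarithm at the critical exponent.

## References

- D. Baby, H. Hasson, Y. Wang (2021). Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550.
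- D. Baby, Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. NeurIPS.
- D. Baby, Y.-X. Wang (2021). Optimal dynamic regret in exp-concave online learning. COLT.
- D. Baby, Y.-X. Wang (2022). Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS.
- M. Birman, M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik.
- A. Block, Y. Dagan, A. Rakhlin (2021). Majorizing measures, sequential complexities, and online learning. COLT.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. Machine Learning.
- A. Cutkosky (2019). Combining online learning guarantees. COLT.
- A. Cutkosky, F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. COLT.
- E. Fong, C. Holmes, S. Walker (2023). Martingale posterior distributions. JRSS B.
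- P. Gaillard, S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. COLT.
- A. Jacobsen, A. Rudi, F. Orabona, N. Cesa-Bianchi (2025). Dynamic regret reduces to kernelized static regret. arXiv:2507.05478.
- Y. Li et al. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.
- J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.
- A. Rakhlin, K. Sridharan (2014). Online nonparametric regression. COLT.
- A. Rakhlin, K. Sridharan, A. Tewari (2015). Online learning via sequential complexities. JMLR.
- D. Rokhlin (2025). A hierarchical Vovk–Azoury–Warmuth forecaster with discounting for online regression in RKHS. arXiv:2506.22631.
- D. Rokhlin, G. Karapetyants (2026). Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger (2010). Gaussian process optimization in the bandit setting. ICML.
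- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang (2026). From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.
- L. Zhang, S. Lu, Z.-H. Zhou (2018). Adaptive online learning in dynamic environments. NeurIPS.
- Y.-J. Zhang, Y.-X. Wang, P. Zhao, K. Jamieson (2026). Universal dynamic portfolios. arXiv:2609.34643.
- Y.-J. Zhang, P. Zhao, M. Sugiyama (2025). Non-stationary online learning for curved losses: improved dynamic regret via mixability. ICML.
- Z. Zhang, A. Cutkosky, I. Paschalidis (2023). Unconstrained dynamic regret via sparse coding. NeurIPS.
- F. Zhdanov, Y. Kalnishkan (2010). An identity for kernel ridge regression. ALT.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

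## Appendix A: Omitted Proofs

We use two standard inequalities. The first is
$$\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X.\tag{10}$$
The second concerns laws on $\{\pm1\}$ with means $\mu$ and $\mu'$, for which
$$\mathrm{KL}\le\chi^2=\frac{(\mu-\mu')^2}{1-\mu'^2}.\tag{11}$$

**Proof of Proposition 1.** (a) After round $t$, use the weights $W_t=\exp(-\frac18\sum_{s\le t}(p_s-y_s)^2)$. Since $p\mapsto e^{-(p-y)^2/8}$ is concave on $[-1,1]$, we have $\log\mathbb E_PW_n\le-\frac18\sum_t(\hat y_t-y_t)^2$. Apply (10).

(b) Use $W_t=\prod_{s\le t}(1-\eta g_sp_s)$. Then $\mathbb E_PW_n=\prod_t(1-\eta g_tv_t)\le\exp(-\eta\sum_tg_tv_t)$. Apply (10) and the inequality $\log(1-s)\ge-s-s^2$ for $|s|\le\frac12$.

(c) We have $\sum_tc_ta_t=2H(c_1-c_{n+1})$. The same inequality gives $-\sum_ta_t\le2H(\log(c_{n+1}/c_1)+\frac14)$. Finally, $c\log(c_{n+1}/c_1)-c_{n+1}\le c\log(c/c_1)-c$. ∎

**Proof of Proposition 2.** (a) Playing $g_t=-\epsilon_t$ gives the lower bound. For the upper bound, use (5) with moves $\epsilon u_t(x)$, and let $L_t(u)=-\sum_{s\le t}g_su_s(x_s)$. The function $\psi(g)=\Psi_t(L_{t-1}-g\,u_t(x_t))$ is convex and $b$-Lipschitz. With $v_t=(\psi(-1)-\psi(1))/2$,
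$$g_tv_t+\psi(g_t)\le\tfrac12(\psi(1)+\psi(-1))\le\Psi_{t-1}(L_{t-1}).$$
Sum over $t$.

(b) Use (5) with moves $4\epsilon z-z^2$, applied to the cumulative regret. By the minimax theorem, it suffices to show that the potential does not increase in expectation when the label has a known law. Predict its mean $\mu$. The regret increment is then $2(y-\mu)z-z^2$. The multiplier $2(y-\mu)$ has mean zero and lies in $[-4,4]$. By convexity, replacing it with $4\epsilon$ can only increase the expected potential. ∎

**Proof of Lemma 6.** Under $Q$, keep $\tau$ uniform and give $\tilde y$ the mean $f(x_\tau)-\beta_\tau$. The label means under $P$ and $Q$ lie in $[-\frac34,\frac34]$ and differ by at most $|\Delta_\tau|$. By (11) and the chain rule,
$$\mathrm{KL}(Q\|P)\le3\,\mathbb E_Q\sum_{\text{strata}}\Delta_\tau^2.$$
Given the past and $\tau$,
$$\mathbb E_Q\big[(p_\tau-\tilde y)^2-(f(x_\tau)-\tilde y)^2\big]=\Delta_\tau^2+2\beta_\tau\Delta_\tau.$$
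The training list is a legal sequence of $m$ rounds for $\mathcal A_m$, and the $p_\tau$ are its predictions on that sequence. So the expected sum of these terms is at most $\rho(m)$.

The forecasts within a stratum are fixed before its $\tau$ is drawn. Each expected sum over sampled rounds is therefore $m/n$ times the expected sum over all rounds. If $m=n$, every round is appended in order, so $f$ may depend on $t$. ∎

**Proof of Lemma 7.** Let $m_1=m_0,\ m_2=2m_0,\ \dots,\ m_r=n$, and $m_{r+1}=n$. Define the following pools.

- $p^0$ is the hint sequence.
- For $1\le i\le r$, $p^i$ is $\mathsf S_{m_i}$ without tilt.
- $p^{r+1}$ is $\mathsf S_n$ with tilts $\beta_t=g_t/32$.

For $i=1,\dots,r+1$, apply Proposition 1(b) to the pool $p^i-p^{i-1}$, with independent coins for its two parts and $\eta_i=\frac14\sqrt{m_i/n}$. Call the result $v^i_t$. The learner outputs $v_t=s_t+\sum_iv_t^i$.

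Fix the data and $f$, and let $Q_i$ be the law from Lemma 6 for $p^i$. Write
$$b_i=\mathbb E_{Q_i}\sum_tg_t(p_t^i-f(x_t)),\qquad e_i=\mathbb E_{Q_i}\sum_t(p_t^i-f(x_t))^2,\qquad\kappa_i=\mathrm{KL}(Q_i\|P_i).$$
The hint has no coins, so $\kappa_0=0$. Using the law $Q_i\otimes Q_{i-1}$,
$$\sum_tg_tv_t^i\le b_i-b_{i-1}+2\eta_i(e_i+e_{i-1})+\frac{\kappa_i+\kappa_{i-1}}{\eta_i}.$$
Sum over $i$ and add $b_0$. The left side becomes the learner's regret, and the $b_i$ telescope to $b_{r+1}$. We group the right side by index.

- Index $0$ contributes $\frac12\sqrt{m_0/n}\,e_0$.
- For $1\le i\le r$, Lemma 6 gives $e_i\le(n/m_i)\rho(m_i)$ and $\kappa_i\le3\rho(m_i)$. Since $\eta_i\le\eta_{i+1}\le2\eta_i$, index $i$ contributes at most $6\eta_ie_i+2\kappa_i/\eta_i\le26\sqrt{n/m_i}\,\rho(m_i)$.
- For index $r+1$, Lemma 6 gives $\kappa_{r+1}\le3e_{r+1}$ and $e_{r+1}+b_{r+1}/16\le\rho(n)$. It contributes at most $b_{r+1}+12.5\,e_{r+1}\le16\rho(n)$.

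Adding these contributions proves the lemma. ∎

**Proof of Lemma 9.** Form a pool that runs the components with independent coins. It sets $v_t=\sum_jv_t^j$, forecasts $[v_t]_1$, and passes $g_t=\bar\ell_t'(v_t)/4$ to every component. With $u_t=\sum_ju_t^j$, inequality (4) and convexity give
$$([v_t]_1-y_t)^2-(u_t-y_t)^2\le4\sum_jg_t(v_t^j-u_t^j).$$
Apply Proposition 1(a) with the product of the laws from Definition 8. The $g_t$ depend on the coins, which is harmless because the supremum over $g$ in that definition is inside the expectation. ∎

**Proof of Lemma 10.** Apply Lemma 7 with zero hints and $m_0=1$, and double its outputs. Since $\Lambda(n,1)\ge\sqrt n$, Proposition 2(a) shows that $\mathrm{Rad}(\mathcal F)\le A:=85\Lambda(n,1)$ at horizon $n$. By Jensen's inequality, the same bound holds at shorter horizons.

Fix predictable covariates. Let $S_t(f)=\sum_{s\le t}\epsilon_sf(x_s)$ and $\|S\|_*=\sup_{f\in\mathcal F}S(f)$. Summation by parts gives
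$$\sum_t\epsilon_tr_t(x_t)=\sum_{t\ge2}(S_n-S_{t-1})(r_t-r_{t-1})\le2\max_t\|S_t\|_*.$$

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|S_t-S_{\tau_i}\|_*\ge2A$. By Doob's inequality, $\tau_{i+1}$ exists with conditional probability at most $\frac12$. So the number $N$ of these times after $\tau_0$ has mean at most 1.

Increments have dual norm at most 1, so $\max_t\|S_t\|_*\le(N+1)(2A+1)$. The set of sequences in the lemma thus has $\mathrm{Rad}\le4(2A+1)$. Apply Proposition 2(a). ∎

**Proof of Lemma 11.** Fix predictable $x_t,\mu_t$ as in Proposition 2(b). In stage $t\le m$, show $x_t$ for $\nu$ rounds, with labels $\delta\mu_t+\xi/2$ for fresh uniform signs $\xi$. Let $S_t$ be the sum of the signs in the stage, and let $\epsilon_t$ be its sign, with ties broken by a fair coin.

The learner's expected loss is at least $\frac14$ per round. Its expected regret against $\delta\mathcal F$ is therefore at least
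$$\mathbb E\sup_f\sum_t\big[\delta|S_t|\epsilon_tz_t(f)-\nu\delta^2z_t(f)^2\big].$$
The magnitudes $|S_t|$ are independent of the signs $\epsilon_1,\dots,\epsilon_m$. By Jensen's inequality, we may replace them with their mean $\sigma$. Khintchine's inequality gives $\sigma\ge\sqrt{\nu/2}$, so
$$\nu\delta^2\le\tfrac16\delta\sqrt\nu\le\tfrac14\delta\sigma.$$
The regret is thus at least $\frac14\delta\sigma\,\mathbb E\sup_f\sum_t[4\epsilon_tz_t-z_t^2]$. Take the supremum over $x,\mu$ and apply Proposition 2(b). ∎

**Proof of Proposition 12.** For $j\ge0$ and $0\le i<2^j$, let $h_{ji}$ be the Haar functions on $[0,1)$, with values $\pm1$ on their supports. Consider
$$f=\sum_{j,i}2^{-j-1}\theta_{ji}h_{ji},\qquad\|f\|=\sup_{j,i}|\theta_{ji}|.$$
To cover the unit ball at scale $O(2^{-J})$, drop the levels above $J$ and approximate level $j$ within $2^{-J-(J-j)/2}$. This takes $\sum_{j\le J}2^jO(J-j+1)=O(2^J)$ bits. So $\log N(\varepsilon)=O(1/\varepsilon)$, and (9) gives $R(m)=O(m^{1/3})$.

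For large $T$, let $M$ be the power of two with $T\le M^3<8T$. For $0\le j\le\log_2M$, split time into blocks of length $n_j=2^jT/M$. On block $l$, set
$$\theta_{ji}(t)=\sigma_{jil}\,\mathrm{dist}(t,n_j\mathbb Z)/T,$$
with independent uniform signs $\sigma_{jil}$. Set all other coefficients to zero. Each coefficient moves by at most $1/T$ per round, so $V_T\le1$. Also $\|f_t\|\le\frac12$.

Draw $x_t$ uniformly from the midpoints of $2M$ equal cells, and draw $y_t\in\{\pm1\}$ with mean $f_t(x_t)$. As a function of $(t,x)$, the comparator is $\sum\sigma_{jil}\varphi_{jil}$. The $M(1+\log_2M)$ functions $\varphi_{jil}$ are orthogonal for the squared norm $\sum_t\mathbb E_x\varphi(t,x)^2$. Each has squared norm of order $8^{-j}n_j^3/T^2=T/M^3\asymp1$, and at most $\frac1{16}$.

The expected regret equals the expected squared distance, in this norm, between the learner's prediction rules and the comparator. By Bessel's inequality, it is at least a constant times the total squared error of some estimator of the signs.

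By (11), flipping one sign changes the law of the data by at most $\frac13$ in KL divergence. By Pinsker's inequality, each sign then has mean squared error at least $\frac14$. Hence $D(T,1)\gtrsim M\log M$. ∎

**Proof of Lemma 14.** Let $\rho=R_{\rm reg}(\mathcal U)$. Run $\mathsf S_T$ with an optimal regression learner, covariates $x_t$, and tilts $\beta_t=-\zeta\epsilon_t/24$. Put
$$\hat z_t=2p_t-\mu_t\in[-3,3],\qquad X_t=\epsilon_t\big(2\hat z_t-\tfrac\zeta2\hat z_t^2\big)-\tfrac\zeta2\hat z_t^2,\qquad\lambda=\zeta/13.$$
The coefficient of $\epsilon_t$ is at most $3.5|\hat z_t|$ in absolute value, and $\hat z_t$ is determined before $\epsilon_t$ is drawn. Using $\cosh s\le e^{s^2/2}$, we get $\mathbb E_\epsilon\mathbb E_P\exp(\lambda\sum_tX_t)\le1$.

Fix the signs and $u\in\mathcal U$. Apply Lemma 6 to the sequence $u/2$, so that $z_t=\hat z_t-2\Delta_t$. Since $z_t^2\ge\hat z_t^2/2-4\Delta_t^2$,
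$$2\epsilon_tz_t-\zeta(1+\epsilon_t)z_t^2\le X_t-4\epsilon_t\Delta_t+8\zeta\Delta_t^2.$$
Sum over $t$, take $\mathbb E_Q$, and use (10) with the KL bound of Lemma 6. The sum of the left sides is at most
$$\frac1\lambda\log\mathbb E_Pe^{\lambda\sum_tX_t}+\mathbb E_Q\sum_t\Big[\Big(\frac{39}\zeta+8\zeta\Big)\Delta_t^2-4\epsilon_t\Delta_t\Big].$$
The second term is at most $\frac{48}\zeta\mathbb E_Q\sum_t(\Delta_t^2+2\beta_t\Delta_t)\le48\rho/\zeta$. The first term does not depend on $u$, and has nonpositive expectation over the signs by Jensen's inequality. ∎

**Proof of Corollary 15.** By Theorem 13, it suffices to treat regression. Let $m_*=d^{1+2/p}$. We have $\|x\|_2\le1$ on $\mathcal X$ and $\|u\|_2^2\le d^2/m_*$ on $\mathcal D$. Proposition 3 gives
$$R(m)\le\inf_{a>0}\Big\{\frac{ad^2}{m_*}+4d\log\Big(1+\frac m{ad}\Big)\Big\}\lesssim d\min\Big\{\sqrt{m/m_*},\ \log(2+m/m_*)\Big\}.$$
Hence $\sum_mR(m)m^{-1/3}\lesssim d\,m_*^{-1/3}=d^{\frac23(1-\frac1p)}$.

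Conversely, $\mathcal D$ contains the cube $[-d^{-1/p},d^{-1/p}]^d$. Show each coordinate vector $\nu=\lfloor d^{2/p}\rfloor$ times. Lemma 11 for the class of constants, with $m=1$ and $\delta=d^{-1/p}/6$, gives constant regret on each coordinate. So $R(d\nu)\gtrsim d$. By (2), the power of two $m\in(m_*/2,m_*]$ also has $R(m)\gtrsim d$. Apply Theorem 4. ∎

**Proof of Theorem 16.** The lower bound follows by concatenation, as in (3).

For the upper bound, use the decomposition of Section 4.1 with all levels $K=1,2,\dots,T$. The root costs $O(R(T))$ by (6). Fix $K\ge2$, and put $n=T/K$, $\mathcal G=\frac12\mathcal F_{V/(2K)}$ and $\rho=R(n,\mathcal G)\le M/K$. The integers
$$N_I=4+\lceil4K|w_I|_\circ/V\rceil$$
satisfy $w_I\in N_I\mathcal G$ and $\sum_IN_I\le9K$.

Let $b=\sup_{f\in\mathcal G,x}|f(x)|$, which we may assume is positive. At some covariate, the values of $\mathcal G$ cover $[-b/2,b/2]$. Lemma 11 for the class of constants then gives $\rho\gtrsim\min\{1,b\sqrt n\}$.

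If $nb^2\ge1$, guess $N_I$ and use the basic component with $m_0=n$ and $\lambda=N_I$. Since $\rho\gtrsim1$, its cost is $O(N_I\rho)$.

If $nb^2<1$, the labels $y_t=\epsilon_t$ show that $2\,\mathrm{Rad}(\mathcal G)\le\rho+nb^2\lesssim\rho$. Let $v_t$ be the linear learner of Proposition 2(a). Output $c_tv_t$, where $c_t$ follows Proposition 1(c) with inputs $g_tv_t$, $H=b\sqrt n$ and $c_1=1$. The linear regret against $w_I$ is at most
$$N_I\,\mathrm{Rad}(\mathcal G)+2b\sqrt n\,(1+N_I\log N_I)\lesssim N_I\rho\log T.$$

Each level thus costs $O(M\log T)$, and Lemma 9 finishes the proof. ∎

**Proof of Lemma 17.** The upper bound is Proposition 3. For the lower bound, we show that every $a>0$ satisfies
$$R(n,\delta\mathcal F)\ge\tfrac18\min\{a\delta^2,\gamma_n(a)\}.$$
The lemma then follows by choosing $a$ with $a\delta^2=\gamma_n(a)$, which is possible by continuity.

If $a<1/\delta$, one round with a label $\pm1$ forces regret $2\delta-\delta^2\ge\delta>a\delta^2$.

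If $a\ge1/\delta$, fix any covariates. Play $y_t=\hat f_{t-1}(x_t)\pm\frac12$, with the sign chosen so that the learner loses at least $\frac14$. Stop after round $n$, or as soon as $\|\hat f_t\|>\delta/2$. All labels played lie in $[-1,1]$.

Each round changes the ridge solution by at most $1/(2a)\le\delta/2$ in norm, so the final $\hat f_t$ lies in $\delta\mathcal F$. By Proposition 3, the regret against it is at least
$$a\|\hat f_t\|^2+\frac14\sum_{i\le t}\frac{s_i}{1+s_i}.$$
After an early stop, this exceeds $a\delta^2/4$. Otherwise, since $s_i\le1/a\le1$, it is at least
$$\frac18\sum_{i\le n}\log(1+s_i)=\frac18\log\det(\mathbf I+\mathbf K/a).$$
Take the supremum over the covariates. ∎
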